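# The Limits of Monotone Continuation in Decentralized Control of Generic Square Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Damping, the replacement of $A$ by $A-\alpha I$, is a homotopy for optimal decentralized control that never loses a stabilizing controller. Feng and Lavaei showed that no other direction has this property for all systems at once. We show that adapting the homotopy to the system does not help, for generic plants with as many inputs as states and any sparsity pattern that contains the diagonal and one symmetric pair of off-diagonal entries. If every structured gain that stabilizes $(A,B)$ also stabilizes $(A',B)$, then $A'=A-\alpha I$. More generally, a strictly proper system of any order that keeps these gains and has a nonsingular transfer matrix arises, up to a diagonal scaling, by substituting a positive real function for the frequency variable. For diagonal gains the conclusion fails on an open set of plants.

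The classification yields a lower bound. For every non-diagonal block-diagonal pattern with at least three square blocks, an open set of plants has a local minimum that is suboptimal by any prescribed factor. With $B$ and the cost weights fixed, this minimum survives every deformation of $A$ that keeps the stabilizing gains.

## 1 Introduction

In optimal decentralized control (ODC), a quadratic cost is minimized over stabilizing gains with a prescribed sparsity pattern. The feasible set can have exponentially many connected components [3, 4], so local search may end far from the optimum. Feng and Lavaei [1] proposed to deform $A$ into $A-\alpha I$ and to follow the local minima as $\alpha$ varies. Discount methods for learning stabilizing controllers use the same deformation [5, 6]. Its appeal is monotonicity: a controller that is feasible for the original problem remains feasible for the deformed one.

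Is there a better deformation with this property? Theorem 5 of [1] says that, for $n\ge3$, only a multiple of $-I$ can be added to *every* stable matrix without destroying stability; see also [2]. A designer, however, has one plant and one pattern, and needs to preserve only the closed loops that they produce. This family can have dimension about $n$ instead of $n^2$. Accordingly, [1] remarks that other directions may suit a given structured system.

This paper answers the question for generic plants with as many inputs as states. The block-diagonal theorem and the experiments of [1] also have as many inputs as states. We obtain three results.

1. If the pattern contains the diagonal and a single two-way link, damping is the only change of $A$ that keeps all stabilizing gains. We also classify the systems of arbitrary order, with nonsingular transfer matrix, that keep them.
2. For non-diagonal block patterns with at least three blocks, no monotone continuation of $A$ with fixed cost weights guarantees a bounded approximation ratio, even if it is designed for the plant. The failure occurs on open sets of plants.
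3. For the diagonal pattern, the classification is false on an open set. Among block-diagonal patterns, it therefore holds generically exactly when some block has size at least two.

Several ingredients are classical. Positive real substitutions are known to preserve stability and norm bounds [7, 8], and our contribution is the converse for sparse static gains. Eliminating states by high gain goes back to Fisher and Fuller [9]. Perturbing a compensator whose closed-loop polynomial vanishes identically is a pole-placement technique of Wang and of Leventides and Karcanias [10, 11]. Here it serves to turn an inequality into an equation. This step is needed because an inclusion between two stabilizing sets does not force their boundaries to meet. Work on simultaneous stabilization, such as [12], asks whether two such sets intersect. We know of no earlier classification of their inclusions under a sparsity constraint.

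Section 2 sets up the problem. Section 3 states the classification, Section 4 proves the lower bound, and Section 5 treats diagonal gains. Section 6 concludes. The proof of the classification occupies the appendices.

## 2 Problem Formulation

Let $\dot x=Ax+Bu$ with $A,B\in\mathbb R^{n\times n}$ and $n\geq 2$, and write $G(s)=(sI-A)^{-1}B$. The feedback is $u=Kx$ with $K\in\mathcal S$. The *pattern* $\mathcal S$ is a subspace defined by setting some off-diagonal entries to zero, so the diagonal is always free. A *two-way link* is a pair $i\ne j$ for which both $K_{ij}$ and $K_{ji}$ are free. A matrix is stable if its eigenvalues have negative real parts. Put
$$\mathcal K(A,B)=\{K\in\mathcal S: A+BK\text{ is stable}\}.$$
The damped cost of [1] is
$$J(K,\alpha)=\mathbb E\int_0^\infty (x^\top Qx+u^\top Ru)\,dt,\qquad \dot x=(A-\alpha I+BK)x,$$
where $Q\succeq0$, $R\succ0$ and $\mathbb E[x_0x_0^\top]=D_0\succ0$.

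A *monotone continuation* is a continuous path $A_t$, $0\le t\le1$, with $A_0=A$ and $\mathcal K(A,B)\subseteq\mathcal K(A_t,B)$ for all $t$. This asks less than the damping property of [1], since the sets need not be nested and the costs need not decrease.

We also allow deformations that add states. A *surrogate* is a real system $(A',B',C')$ of any order, with $n$ inputs and $n$ outputs, whose transfer matrix $G'(s)=C'(sI-A')^{-1}B'$ satisfies $\det G'\not\equiv0$. Its stabilizing set is
$$\mathcal K'=\{K\in\mathcal S:A'+B'KC'\text{ is stable}\}.$$

Let $\Phi$ be the set of real rational functions that map the open right half plane into itself and have a pole at infinity. These are the positive real functions with $\varphi(\infty)=\infty$. Given $\varphi\in\Phi$, take a minimal realization $(a,b,c)$ of $1/\varphi$ and replace each integrator of the plant by it:
$$\dot\xi=(a\otimes I)\xi+(b\otimes I)(Ay+Bu),\qquad y=(c\otimes I)\xi,\qquad \xi(0)=b\otimes x_0. \tag{1}$$
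This surrogate has transfer matrix $G(\varphi(s))$. Under $u=Ky$, the Laplace transform of its output is
$$\hat y(s)=(\varphi(s)I-A-BK)^{-1}x_0. \tag{2}$$
Define $J_\varphi(K)=\mathbb E\int_0^\infty(y^\top Qy+u^\top Ru)\,dt$. The choice $\varphi(s)=s+\alpha$ gives $J(K,\alpha)$. The following standard facts extend the damping property.

**Lemma 1.** *The stabilizing set of (1) is*
$$\mathcal K_\varphi=\{K\in\mathcal S:\text{ no eigenvalue of }A+BK\text{ equals }\varphi(s)\text{ for an }s\text{ with }\operatorname{Re}s\ge0\},$$
*and it contains $\mathcal K(A,B)$. If $\varphi(s)/s\to1$ at infinity, then $J_\varphi(K)\le J(K,0)$ on $\mathcal K(A,B)$.*

*Proof.* The closed-loop matrix is $a\otimes I+bc\otimes(A+BK)$. Its eigenvalues are the solutions of $\varphi(s)=\lambda$, where $\lambda$ ranges over the eigenvalues of $A+BK$. This gives the first claim.

For $K\in\mathcal K(A,B)$, let $X\succeq0$ solve $(A+BK)^\top X+X(A+BK)+Q+K^\top RK=0$. On the imaginary axis, (2) gives
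$$\hat y^*(Q+K^\top RK)\hat y=2\operatorname{Re}(x_0^\top X\hat y)-2(\operatorname{Re}\varphi)\,\hat y^*X\hat y\le 2\operatorname{Re}(x_0^\top X\hat y).$$
By Parseval's identity and Fourier inversion, the cost from $x_0$ is at most $x_0^\top Xy(0)$. Finally $y(0)=x_0$, because $cb=\lim s/\varphi(s)=1$. ∎

## 3 Rigidity

A property holds for *generic* $(A,B)$ if it holds outside a proper algebraic subset. The main theorem says that Lemma 1 lists all the ways in which a surrogate can enlarge the stabilizing set.

**Theorem 1.** *Suppose that $\mathcal S$ has a two-way link. For generic $(A,B)$, every surrogate with $\mathcal K(A,B)\subseteq\mathcal K'$ satisfies*
$$G'(s)=D(s)\,G(\varphi(s))\,D(s)^{-1}\qquad\text{and}\qquad\mathcal K'=\mathcal K_\varphi$$
*for some $\varphi\in\Phi$ and some nonsingular diagonal rational matrix $D(s)$ that commutes with every $K\in\mathcal S$.*

The exceptional set does not depend on the surrogate, which may thus be chosen with full knowledge of the plant. The pattern may have as few as $n+2$ free entries. If its underlying undirected graph is connected, $D$ is scalar and drops out. The proof is in Appendix C.

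**Corollary 1.** *For $\mathcal S$ and $(A,B)$ as in Theorem 1, suppose that $\mathcal K(A,B)\subseteq\mathcal K(A',B')$, where $A',B'\in\mathbb R^{n\times n}$ and $B'$ is invertible. Then*
$$A'=\tau DAD^{-1}-\alpha I,\qquad B'=\tau DBD^{-1}$$
*for some $\tau>0$, $\alpha\ge0$ and constant diagonal $D$ commuting with $\mathcal S$. If $B'=B$, then $A'=A-\alpha I$. In particular, every monotone continuation has the form $A_t=A-\alpha(t)I$ with $\alpha(t)\geq0$.*

This corollary is also proved in Appendix C. It implies Theorem 5 of [1], since a direction that preserves all stable matrices preserves the stable closed loops of any one plant. Some genericity is necessary: decoupled subsystems with separate controllers can be damped separately.

Adding a large amount of damping to another direction does not make that direction safe.

**Corollary 2.** *Suppose that $\mathcal S$ has a two-way link. For almost every $(A,B)$, the following holds. For every $H$ that is not a multiple of $I$ and every $\beta>0$, there is a $K\in\mathcal S$ such that all eigenvalues of $A+BK$ have real part below $-\beta$, while $A+H+BK$ has an eigenvalue with real part at least $\beta$.*

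*Proof.* It suffices to treat integers $\beta$. Outside a null set, Corollary 1 applies to all the plants $(A+\beta I,B)$. If no such $K$ existed, then $\mathcal K(A+\beta I,B)\subseteq\mathcal K(A+H-\beta I,B)$, and $H$ would be a multiple of $I$. ∎

## 4 Inescapable Local Minima

We now construct a poor local minimum that survives all the substitutions of Lemma 1 simultaneously. In this section $Q=R=D_0=I$, and derivatives are taken within $\mathcal S$.

**Theorem 2.** *Let $\mathcal S$ be block-diagonal with at least three square blocks, and let $\mu>1$. There are a ball $\mathcal B=\{K\in\mathcal S:\|K\|_F\le\delta\}$ and a nonempty open set of plants for which:*

1. *every $K\in\mathcal B$ is stabilizing and satisfies $J(K,0)>\mu\inf_{\mathcal K(A,B)}J(\cdot,0)$;*
2. *for every $\varphi\in\Phi$, the Hessian of $J_\varphi$ is positive definite on $\mathcal B$, and the minimizer of $J_\varphi$ over $\mathcal B$ is an interior point.*

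*Proof.* Relabel the states so that $1,2,3$ lie in different blocks. For $0<\varepsilon<1$, start from
$$A=-\operatorname{diag}(\varepsilon,1,\dots,1),\qquad B=e_2e_1^\top+e_3e_2^\top+e_1e_3^\top . \tag{3}$$
The gain $K^\circ=\operatorname{diag}(-1,1,1,0,\dots,0)$ has closed-loop polynomial
$$\big((s+\varepsilon)(s+1)^2+1\big)(s+1)^{n-3},$$
which is stable even at $\varepsilon=0$. Hence $J(K^\circ,0)$ stays bounded as $\varepsilon\to0$, whereas $J(0,0)\ge1/(2\varepsilon)$. Fix $\varepsilon$ so that $J(0,0)>\mu J(K^\circ,0)$. By continuity, claim 1 holds for all small $\delta$ and all plants near (3).

For $\operatorname{Re}z\ge0$, the number $w=1/(z+1)$ lies in the compact disc $\mathcal W=\{w:|w-\frac12|\le\frac12\}$. Define
$$T_w(K)=\big(I-w(I+A+BK)\big)^{-1},\qquad f_w(K)=\|T_w(K)\|_F^2+\|KT_w(K)\|_F^2 .$$
These are smooth in $(w,K,A,B)$ whenever $w\in\mathcal W$ and $A+BK$ is stable. Since $(zI-A-BK)^{-1}=wT_w(K)$, equation (2) gives
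$$J_\varphi(K)=\frac1{2\pi}\int_{\mathbb R}|w(\omega)|^2f_{w(\omega)}(K)\,d\omega,\qquad w(\omega)=\frac1{\varphi(i\omega)+1}. \tag{4}$$
The weight $|w(\omega)|^2$ is integrable, positive almost everywhere, and independent of $K$.

For the plant (3), $T_w(0)$ is diagonal with entries of modulus at least one. For $K\in\mathcal S$, the directed graph of $BK$ has no cycle of length one or two. Indeed, its only nonzero rows are $2,3,1$, and these are supported in the blocks of $1,2,3$, respectively. The Neumann series therefore shows that the diagonal of $T_w(K)$ differs from that of $T_w(0)$ by $O(\|K\|_F^3)$. Consequently
$$f_w(K)\ge f_w(0)+\|K\|_F^2-O(\|K\|_F^3).$$
Thus $\nabla f_w(0)=0$ and $\nabla^2f_w(0)\succeq2I$ for every $w\in\mathcal W$.

By compactness of $\mathcal W$, we can choose first $\delta$ and then a neighborhood of (3) so that
$$\nabla^2f_w\succeq I\ \text{ on }\mathcal B,\qquad\|\nabla f_w(0)\|_F\le\delta/4\qquad(w\in\mathcal W).$$
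Then $f_w(K)\ge f_w(0)+\delta^2/4$ on the boundary of $\mathcal B$. Integrating this bound and the Hessian bound in (4) proves claim 2. ∎

Rigidity turns this example into a bound for the whole class of monotone continuations.

**Corollary 3.** *Let $\mathcal S$ be block-diagonal with at least three square blocks, not all of size one, and let $\mu>1$. There are a ball $\mathcal B$ and a nonempty open set of plants with the following property. Along every monotone continuation, the cost $J_t$ of $(A_t,B)$ has exactly one stationary point $K_t$ in $\mathcal B$. This point is a nondegenerate local minimum, it depends continuously on $t$, and*
$$J_0(K_0)>\mu\inf_{\mathcal K(A,B)}J_0 .$$

*Proof.* Remove the exceptional algebraic set of Theorem 1 from the open set of Theorem 2. By Corollary 1, $J_t=J_\varphi$ with $\varphi(s)=s+\alpha(t)$. Apply Theorem 2 and the implicit function theorem. ∎

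Both heuristics of [1] fail on these plants, whichever monotone continuation is used. Following $K_0$ out and back returns $K_0$. If the continuation is carried far enough that $J_1$ has a single local minimum, that minimum is $K_1$, and following it back again gives $K_0$. The corollary concerns the tracking of local minima. It does not cover steps that jump out of $\mathcal B$, or changes of the cost weights, including those induced by the scalings $D$.

## 5 The Diagonal Pattern

The only block-diagonal pattern without a two-way link is the diagonal one. For it, the opposite of Corollary 2 holds on an open set of plants. Norms in this section are spectral norms.

**Theorem 3.** *Let $\mathcal S$ be diagonal and let $\|B^{-1}-I\|<1/4$. For all $A$ and $H$, and all sufficiently large $\alpha$,*
$$\mathcal K(A,B)\subseteq\mathcal K(A+H-\alpha I,B).$$

*Proof.* Put $E=B^{-1}$, $F=EA$ and $F'=E(A+H)$, and fix $\gamma_0>4\max(\|F\|,\|F'\|)$. Let $K=\operatorname{diag}(k_i)$ stabilize $(A,B)$. If
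$$|z|\ge\gamma_0\quad\text{and}\quad|z-k_i|\ge|z|/2\ \text{ for all }i, \tag{5}$$
then $zI-K+\eta\,(z(E-I)-F)$ is invertible for $0\le\eta\le1$. The same is true with $F'$ in place of $F$.

The $n+1$ intervals $(\gamma/2,2\gamma)$ with $\gamma=4^j\gamma_0$, $0\le j\le n$, are disjoint. Choose one that contains no $k_i$. For large $\Gamma$, condition (5) holds on the boundary of
$$\{z:\gamma<|z|<\Gamma,\ \operatorname{Re}z>0\}.$$
By the argument principle, the number of eigenvalues of $A+BK$ in this region ($\eta=1$) equals the number of $k_i$ in it ($\eta=0$). The first number is zero, so $k_i\le4^n\gamma_0$ for all $i$.

Now let $\alpha\ge2\cdot4^n\gamma_0$. Every $z$ with $\operatorname{Re}z\ge\alpha$ satisfies (5), so $zE-F'-K$ is invertible. Hence $A+H-\alpha I+BK$ is stable. ∎

## 6 Conclusion

For a generic square plant, a free diagonal and one two-way link make damping the only deformation of $A$ that keeps every stabilizing gain. Surrogates with additional states contribute only positive real substitutions and diagonal scalings. For block patterns with at least three blocks, neither damping nor these substitutions can remove every poor local minimum. A tracking method that does better on the plants of Corollary 3 must give up some stabilizing gains or alter the cost in another way. We have not classified patterns whose links are all one-way, or plants with fewer inputs than states.

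## A Reduction by high gain

Fix a sign $\kappa\in\{-1,1\}$. Call a triple $(E,F,Z)$ of real $\rho\times\rho$ matrices *admissible* on a pattern $\mathcal T$ if
$$\kappa\,\det E\,\det(Z-K)\ge0$$
for every $K\in\mathcal T$ for which all roots of $\det(sE-F-K)$ have negative real parts. The condition is automatic if $\det E=0$, and it passes to subpatterns.

**Lemma 2.** *Let $(E,F,Z)$ be admissible on $\mathcal T$, with $\det E\ne0$.*

1. *If $U,V$ are invertible and $U\mathcal TV=\mathcal T$, then $(UEV,UFV,UZV)$ is admissible on $\mathcal T$.*
2. *If $\rho\ge2$, deleting row and column $i$ from $E,F,Z$ and $\mathcal T$ preserves admissibility.*

*Proof.* For claim 1, replace $K$ by $UKV$. The roots do not change, and the inequality is multiplied by $(\det U\det V)^2$.

For claim 2, mark the reduced matrices with a bar. We may assume $\det\bar E\ne0$. Suppose that $\bar p(s)=\det(s\bar E-\bar F-\bar K)$ is stable. Extend $\bar K$ by zeros and set $K_{ii}=-t$. Then
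$$\det(sE-F-K)=p_0(s)+t\,\bar p(s),$$
where $p_0$ does not depend on $t$. Let $|t|\to\infty$ with $t\det\bar E/\det E>0$. Of the $\rho$ roots, $\rho-1$ converge to the roots of $\bar p$. The formula for the sum of the roots shows that the last one equals $-t\det\bar E/\det E+O(1)$. Thus the polynomial is eventually stable, and
$$\kappa\det E\,\big(t\det(\bar Z-\bar K)+O(1)\big)\ge0 .$$
Since $t\det E$ has the sign of $\det\bar E$, the claim follows. ∎

A diagonal matrix $K$ is a *degenerate gain* for $(E,F)$ if $\det(sE-F-K)\equiv0$. It is *regular* if the $\rho$ principal minors of order $\rho-1$ of $sE-F-K$ are linearly independent polynomials. When $\rho=1$, the only such minor is $1$.

**Lemma 3.** *Let $(E_\theta,F_\theta,Z_\theta)$ be a smooth one-parameter family of triples that are admissible on the diagonal pattern. Suppose that $\det E_\theta$ has a simple zero at $\theta_0$. Then $\det(Z_{\theta_0}-K)=0$ for every regular degenerate gain $K$ of $(E_{\theta_0},F_{\theta_0})$.*

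*Proof.* Consider the polynomial identity
$$\det(sE_\theta-F_\theta-K_\theta)=\det E_\theta\cdot(s+1)^\rho .$$
The coefficients of $s^\rho$ agree automatically, which leaves $\rho$ equations in the $\rho$ diagonal entries of $K_\theta$. They hold at $(\theta_0,K)$, and regularity says that their Jacobian in the gain is invertible there. The implicit function theorem gives a continuous solution with $K_{\theta_0}=K$. For nearby $\theta\ne\theta_0$, admissibility gives $\kappa\det E_\theta\det(Z_\theta-K_\theta)\ge0$. Let $\theta\to\theta_0$ from both sides. ∎

## B Generic plants

Relabel the states so that the two-way link is $P=\{1,2\}$. Assume that $B$ is invertible and put $E=B^{-1}$, $F=B^{-1}A$. Then $G(s)^{-1}=sE-F$, and the closed-loop poles are the roots of $\det(sE-F-K)$.

Subscripts denote submatrices, so $X_{Pj}$ is a column and $X_{jP}$ is a row. For $T\subseteq\{3,\dots,n\}$, let
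$$\Sigma_T=E_{PP}-E_{PT}E_{TT}^{-1}E_{TP},\qquad\Sigma_\emptyset=E_{PP}.$$
For $l,r\in\mathbb R^2$, define the *compression* of a matrix $X$ by
$$\widehat X=\begin{bmatrix}l^\top X_{PP}\,r&l^\top X_{PT}\\X_{TP}\,r&X_{TT}\end{bmatrix}.$$
The Schur complement formula gives
$$\det\widehat E=\det E_{TT}\cdot l^\top\Sigma_Tr. \tag{6}$$
In particular, $\widehat E$ is singular for $l=l(r):=\big((\Sigma_Tr)_2,\,-(\Sigma_Tr)_1\big)^\top$.

**Lemma 4.** *A generic plant has the following properties.*

- **(G1)** *All entries and all principal minors of $E$ are nonzero.*
- **(G2)** *If $|T|\in\{1,2\}$, then for all $r$ in a nonempty open set and $l=l(r)$, the pair $(\widehat E,\widehat F)$ has two regular degenerate gains whose first diagonal entries differ.*
- **(G3)** *For every real $z$, the matrix $M=zE-F$ has $M_{Pj}\ne0$ and $M_{jP}\ne0$ for all $j\ge3$. For distinct $j,k\ge3$, the matrices $M_{Pj}M_{kP}$, $M_{Pk}M_{jP}$ and $\Sigma_{\{j,k\}}$ are linearly independent.*
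- **(G4)** *For $j\ge3$ and $W=P\cup\{j\}$, the system $E_{WW}\dot x=F_{WW}x+u$ is controllable from $u_P$ and observable from $x_P$.*

*Proof.* The change from $(A,B)$ to $(E,F)$ is birational, so we may work with $(E,F)$. Property (G1) is clearly generic. For each $j$, (G4) is a Zariski open condition, and it holds when $E_{WW}=I$ and $F_{WW}$ is a cyclic permutation matrix.

For (G2), let $x$ and $y$ be the right and left null vectors of $\widehat E$ with first entry $1$. The matrices
$$K^{\rm R}=-\operatorname{diag}\big((\widehat Fx)_i/x_i\big),\qquad K^{\rm L}=-\operatorname{diag}\big((\widehat F^\top y)_i/y_i\big)$$
are degenerate gains, since the corresponding pencils have the constant null vectors $x$ and $y^\top$. We need them to be defined, to be regular, and to have different first entries. Each requirement is the nonvanishing of a rational function of $(E,F,r)$. It suffices to show that none of these functions vanishes identically at $r=e_1$.

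Let $\rho=1+|T|$, let $\Pi$ be a cyclic permutation matrix of order $\rho$, and let $\Lambda=\operatorname{diag}(1,\dots,\rho)$. On the indices $\{1\}\cup T$, set $E=I-\Pi$ and $F=-\Lambda(I-\Pi)$. Then $\det E_{TT}=1$ and $(\Sigma_T)_{11}=0$. Choose $E_{21}$ so that $(\Sigma_T)_{21}=1$. This gives $l(e_1)=e_1$ and
$$s\widehat E-\widehat F=(sI+\Lambda)(I-\Pi).$$
Both $x$ and $y$ are the all-ones vector, $K^{\rm R}=0$, and $K^{\rm L}_{11}\ne0$. The principal minors at $K^{\rm R}$ are the independent polynomials $\prod_{j\ne i}(s+j)$, so $K^{\rm R}$ is regular. The transposed pencil gives an example in which $K^{\rm L}$ is regular.

For (G3), regard $(E,M)$ as free variables. A failure falls into one of three cases:

- one of the two-dimensional vectors vanishes;
- $M_{Pj}\parallel M_{Pk}$ and $M_{jP}\parallel M_{kP}$;
- the two rank-one matrices are independent and $\Sigma_{\{j,k\}}$ lies in their span.

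Each case has codimension at least two. For the last one, note that $E_{PP}$ enters $\Sigma_{\{j,k\}}$ additively and does not occur in the other two matrices. Letting $z$ vary in $(E,M,z)\mapsto(E,zE-M)$ adds at most one dimension. The exceptional pairs $(E,F)$ thus form a semialgebraic set of positive codimension, which lies in a proper algebraic subset. ∎

## C The classification of surrogates

We use the following form of Kimura's theorem [13]. *If a real controllable and observable system has order $\nu$, and the ranks of its input and output matrices sum to more than $\nu$, then real static output feedback can place its poles arbitrarily close to any $\nu$ distinct real numbers.*

*Proof of Theorem 1.* Assume (G1)–(G4) and $\mathcal K(A,B)\subseteq\mathcal K'$. The closed-loop polynomial of the surrogate is
$$\chi_K(s)=\det(sI-A')\,\det(I-G'(s)K). \tag{7}$$
Fix a real $s_0>0$ so large that $\det(s_0I-A')>0$ and $Z=G'(s_0)^{-1}$ exists. For $K\in\mathcal K(A,B)$, the monic stable polynomial $\chi_K$ is positive at $s_0$. Hence $\det(Z-K)/\det Z>0$, and $(E,F,Z)$ is admissible on $\mathcal S$ with $\kappa=\operatorname{sign}(\det E\det Z)$.

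By (G1) and Lemma 2, every principal subtriple is admissible. Every compression with $l,r\ne0$ is also admissible, on the diagonal pattern. To see this, restrict to $P\cup T$ and to gains that are full on $P$ and diagonal elsewhere. Complete $l^\top$ and $r$ to invertible $2\times2$ matrices, as first row and first column respectively. Then apply Lemma 2(1) and delete index $2$.

Now take $l=l(r)+\theta\,\Sigma_Tr$. Since $\Sigma_T$ is invertible, (6) has a simple zero at $\theta=0$. Lemma 3 shows that, for $l=l(r)$,
$$\det(\widehat Z-K)=0\quad\text{for every regular degenerate gain }K\text{ of }(\widehat E,\widehat F). \tag{8}$$
We also use an elementary fact about $2\times2$ matrices $N$:
$$l(r)^\top Nr=0\ \text{ on a nonempty open set of }r\quad\Longrightarrow\quad N\in\mathbb R\,\Sigma_T. \tag{9}$$
Indeed, the polynomial identity extends to all $r$, so every nonzero $r$ is an eigenvector of $\Sigma_T^{-1}N$.

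**Step 1: the linked pair.** Take $T=\emptyset$. The scalar $-l(r)^\top F_{PP}r$ is a regular degenerate gain. By (8) and (9), $Z_{PP}+F_{PP}=zE_{PP}$ for some real $z$. Put $M=zE-F$, so that $Z_{PP}=M_{PP}$.

Every degenerate gain also satisfies $\det(\widehat M-K)=0$. Thus, for every $T$,
$$\Delta(K):=\det(\widehat Z-K)-\det(\widehat M-K)$$
vanishes at all regular degenerate gains.

**Step 2: one more index.** Take $T=\{j\}$ and put $N=Z_{Pj}Z_{jP}-M_{Pj}M_{jP}$. Then
$$\Delta(K)=(l^\top M_{PP}r-K_{11})(Z_{jj}-M_{jj})-l^\top Nr .$$
By (G2), this vanishes for two values of $K_{11}$, for every $r$ in an open set. Hence $Z_{jj}=M_{jj}$, and (9) gives $N=\lambda\Sigma_T$ for some real $\lambda$.

We claim that $\lambda=0$. Let $W=P\cup\{j\}$, and consider gains $K=\operatorname{diag}(Y,t)$ on $W$, with $Y\in\mathbb R^{2\times2}$. Since the adjugate is linear on $2\times2$ matrices,
$$\begin{aligned}\det(Z_{WW}-K)-\det(M_{WW}-K)&=-\operatorname{tr}\big(\operatorname{adj}(M_{PP}-Y)N\big)\\&=\text{const}+\lambda\det\Sigma_T\,\operatorname{tr}(\Sigma_T^{-1}Y).\end{aligned} \tag{10}$$
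The sum of the roots of $\det(sE_{WW}-F_{WW}-K)$ is
$$\text{const}+\operatorname{tr}(\Sigma_T^{-1}Y)+t\,\frac{\det E_{PP}}{\det E_{WW}}. \tag{11}$$

After the loop $u_j=tx_j$ is closed, the system in (G4) remains controllable and observable for all but finitely many $t$. It has order three, and its input and output matrices have rank two. By Kimura's theorem, for each such $t$ there is a $Y$ that places the roots within $1/2$ of $-1,-2,-3$.

For these gains, both (11) and $\det(M_{WW}-K)$ are bounded independently of $t$. The latter is the value of the closed-loop polynomial at $z$. Equation (10) therefore gives
$$\det(Z_{WW}-K)=-\lambda t\,\frac{\det\Sigma_T\det E_{PP}}{\det E_{WW}}+O(1).$$
Admissibility forbids this quantity from taking both signs. Letting $t\to\pm\infty$ forces $\lambda=0$.

Thus $Z_{Pj}Z_{jP}=M_{Pj}M_{jP}$, and this matrix is nonzero by (G3). It follows that
$$Z_{jP}=d_jM_{jP},\qquad Z_{Pj}=M_{Pj}/d_j \tag{12}$$
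for some $d_j\ne0$. Set $d_1=d_2=1$ and $D=\operatorname{diag}(d_1,\dots,d_n)$.

**Step 3: two more indices.** The matrix $\tilde Z=D^{-1}ZD$ agrees with $M$ on the diagonal and in the rows and columns of $P$. Take $T=\{j,k\}$. Replacing $Z$ by $\tilde Z$ does not change $\Delta$, and expansion of the $3\times3$ determinants gives
$$\Delta(K)=-(l^\top M_{PP}r-K_{11})(\tilde Z_{jk}\tilde Z_{kj}-M_{jk}M_{kj})+l^\top Nr,$$
where now
$$N=(\tilde Z_{jk}-M_{jk})M_{Pj}M_{kP}+(\tilde Z_{kj}-M_{kj})M_{Pk}M_{jP}.$$
As before, (G2) and (9) give $N\in\mathbb R\,\Sigma_T$. By (G3), both coefficients in $N$ vanish. We have proved
$$Z=D(zE-F)D^{-1}. \tag{13}$$

**Step 4: the remaining free entries.** Suppose that $K_{ij}$ is free, with $i\ne j$. The subtriple on the ordered indices $(i,j)$ is admissible on the upper triangular pattern. Multiply it on the right by $\left[\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\right]$ and delete the first index. By Lemma 2, the scalar triple
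$$(\theta E_{ji}+E_{jj},\ \theta F_{ji}+F_{jj},\ \theta Z_{ji}+Z_{jj})$$
is admissible. Lemma 3 at $\theta_0=-E_{jj}/E_{ji}\neq0$ gives $\theta_0(Z+F)_{ji}+(Z+F)_{jj}=0$. Since $(Z+F)_{jj}=zE_{jj}$, we obtain $Z_{ji}=M_{ji}$. By (13), $d_i=d_j$ whenever $M_{ji}\ne0$.

**Step 5: dependence on frequency.** Write $Z(s)=G'(s)^{-1}$. The number $z$ of Step 1 is the value at $s_0$ of the rational function
$$\varphi(s)=(Z_{11}(s)+F_{11})/E_{11}.$$
By (13), $\det Z(s)=\det(\varphi(s)E-F)$ for all large real $s$. Since $G'(s)\to0$, we get $\varphi(\infty)=\infty$. By (G1), no entry of $\varphi(s)E-F$ vanishes for large real $s$.

It follows that $d_j(s)=Z_{j1}(s)/(\varphi(s)E_{j1}-F_{j1})$ is rational, and Step 4 shows that $D(s)$ commutes with $\mathcal S$. Identity (13) holds for all large real $s$, and hence identically. Inverting it gives $G'=D\,G(\varphi)\,D^{-1}$. Substitution in (7) yields
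$$\chi_K(s)=h(s)\det(\varphi(s)I-A-BK)\qquad(K\in\mathcal S), \tag{14}$$
where the rational function $h$ does not depend on $K$.

**Step 6: positivity.** A full gain on $P$ can assign any stable conjugate pair as the roots of $\det(sE_{PP}-F_{PP}-Y)$. Add the other indices one at a time, as in the proof of Lemma 2(2). This produces gains in $\mathcal K(A,B)$ with two poles arbitrarily close to that pair. So $\mathcal K(A,B)$ is nonempty, and the poles of its closed loops are dense in the left half plane.

Suppose that $\operatorname{Re}\varphi<0$ somewhere in the open right half plane. Choose an open disc $\Omega$ there on which $\varphi$ and $h$ are finite and $\operatorname{Re}\varphi<0$. The image $\varphi(\Omega)$ is open, so it contains an eigenvalue of $A+BK$ for some $K\in\mathcal K(A,B)$. By (14), $\chi_K$ has a root in $\Omega$, which contradicts $K\in\mathcal K'$.

Thus $\operatorname{Re}\varphi\ge0$ wherever $\varphi$ is finite in the open right half plane. This excludes poles there, and the open mapping theorem gives $\varphi\in\Phi$.

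Finally, fix $K_*\in\mathcal K(A,B)$. By (14),
$$\frac{\chi_K(s)}{\chi_{K_*}(s)}=\frac{\det(\varphi(s)I-A-BK)}{\det(\varphi(s)I-A-BK_*)} .$$
Neither denominator vanishes in the closed right half plane, and the right side equals $1$ at the poles of $\varphi$. Hence, for $\operatorname{Re}s\ge0$, we have $\chi_K(s)=0$ exactly when $\varphi(s)$ is an eigenvalue of $A+BK$. This proves $\mathcal K'=\mathcal K_\varphi$. ∎

*Proof of Corollary 1.* Here $Z(s)=B'^{-1}(sI-A')$ is affine in $s$, and therefore so is $\varphi$. An affine member of $\Phi$ has the form $(s+\alpha)/\tau$ with $\tau>0$ and $\alpha\ge0$.

By (G1) and (G3), the two entries of $\varphi(s)E_{jP}-F_{jP}$ have degree one and no common zero. Equation (12) then shows that $d_j(s)$ has no finite pole and is bounded at infinity, so it is constant. Comparing coefficients in (13) gives the formulas for $A'$ and $B'$.

If $B'=B$, then $\tau E=DED^{-1}$. The diagonal entries give $\tau=1$, and the nonzero off-diagonal entries give $D=I$. ∎
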